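# A Short Proof that Penalized Probabilistic PCA Recovers the Effective Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deng and Craiu estimate the effective dimension of a sample by maximizing a penalized profile likelihood for probabilistic principal component analysis. Their main result states that some value of the tuning parameter makes the true dimension the maximizer, and its proof runs through five lemmas. We give a direct proof from the arithmetic–geometric mean inequality, one derivative, and continuity. It yields a unique global maximizer and a non-random tuning parameter that works, almost surely, for every sufficiently large number of features. Like the original argument, ours lets the number of features grow. A counterexample shows that this cannot be avoided.

**Keywords:** Consistency; Effective dimension; Penalization; Probabilistic principal component analysis; Profile likelihood.

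## 1 Introduction

Let the rows of $\mathbf x\in\mathbb R^{m\times n}$ be independent $N(0,\Sigma)$ vectors, where

$$
\Sigma=WW^T+\sigma^2I_n,\qquad \sigma^2>0,\qquad K^*=\operatorname{rank}(W)\in\{1,\dots,n-1\}. \tag{1}
$$

This is the probabilistic principal component analysis (PPCA) model of Tipping and Bishop [8]. The task is to recover the effective dimension $K^*$.

Deng and Craiu [2] penalize the likelihood by a multiple of $-K\log\sigma^2$ and obtain a profile criterion $l_p(K;\tilde\delta)$. Their Proposition 2 asserts that $l_p(K;\tilde\delta_o)$ is maximized at $K^*$ for some $\tilde\delta_o\in(0,1-1/n)$. The proof studies the monotonicity and convexity of adjacent differences of $l_p$ (Lemmas 1 and 2), passes from local to global maxima (Lemma 3), and approximates the roots of these differences by Taylor expansion (Lemma 4). It then shows that the resulting interval is non-empty as $m\to\infty$ (Lemma 5). We know of no other proof. Our numbering and comparisons refer to the preprint version of [2].

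For penalties that do not depend on the data, consistency is classical. Wax and Kailath [9] treated underestimation with the arithmetic–geometric mean inequality and overestimation by letting the penalty dominate the gain in fit. Zhao, Krishnaiah and Bai [10] proved strong consistency, and Hu and Zhu [6] obtained consistency in probability under weaker conditions on the penalty. See [7] for general information criteria, [1] for growing dimension, and [3] for a recent treatment of PPCA by singular learning theory. The criterion of [2] differs from the classical ones because its penalty involves $\sigma^2$ and changes the estimate of it.

Our proof borrows the division into two cases from [9, 10]. The one derivative it needs also appears in the proof of Lemma 1 of [2], and we recompute it below. The simplification is to compare every $K$ directly with $K^*$ at a single point: zero penalty and the population covariance. No lemma of [2] and no earlier consistency theorem is used.

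The printed statement of Proposition 2 does not mention the limit $m\to\infty$ on which its proof relies. We prove the proposition in this large-$m$ sense. We also show that it is false when read as an almost sure statement for fixed $m$.

Section 2 defines the criterion and states the main result. Section 3 examines its hypotheses, and Section 4 concludes. Proofs are in the Appendix. The whole proof of the main result consists of identities (5) and (6) and Section A.1.

## 2 Penalized PPCA

### 2.1 Notation

Throughout, $n\ge2$ is fixed and $K\in\{1,\dots,n-1\}$. As in [2], $K=n$ is excluded because the criterion is undefined there. For a positive definite matrix $M$, write $\lambda_1(M)\ge\dots\ge\lambda_n(M)$ for its eigenvalues and put

$$
T_K(M)=\sum_{i>K}\lambda_i(M).
$$

These are continuous functions of $M$ by Weyl's inequality, $|\lambda_i(M)-\lambda_i(M')|\le\|M-M'\|$. Under (1),

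$$
\lambda_{K^*}(\Sigma)>\lambda_{K^*+1}(\Sigma)=\dots=\lambda_n(\Sigma)=\sigma^2. \tag{2}
$$

Following [2], we work on the standardized scale $\operatorname{tr}\Sigma=n$. Then $n\sigma^2=n-\operatorname{tr}(WW^T)<n$, so $\sigma^2<1$. With $S_0=\mathbf x^T\mathbf x/(m-1)$, the sample covariance $S$ may be any of the following:

- $S_0$ itself;
- $nS_0/\operatorname{tr}S_0$, in which case $\operatorname{tr}\Sigma=n$ is no restriction, since rescaling the data changes neither $S$ nor $K^*$;
- $S_0$ rescaled to unit diagonal, in which case (1) is the model for the standardized variables and $\Sigma$ has unit diagonal.

In each case the strong law of large numbers gives $S\to\Sigma$ almost surely as $m\to\infty$.

### 2.2 A Brief Review of the Criterion

Let $\delta=n\tilde\delta$ be the unscaled tuning parameter, and put $\nu_K=n-K-\delta K$. Call $K$ *admissible* if $\nu_K>0$. For such $K$, the penalized variance estimate and profile log-likelihood of [2, (14)–(15)] are $\tilde\sigma^2(K)=T_K(S)/\nu_K$ and

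$$
l_p(K;\tilde\delta)=-\frac m2\Big\{n\log(2\pi)+\sum_{i\le K}\log\lambda_i(S)+\nu_K\log\tilde\sigma^2(K)+K+\frac{T_K(S)}{\tilde\sigma^2(K)}\Big\}. \tag{3}
$$

The last two terms in the braces add up to $n-\delta K$. Hence, for positive definite $S$,

$$
l_p(K;\tilde\delta)=-\frac m2\big\{n\log(2\pi)+n+\log\det S+Q_K(\delta,S)\big\},
$$

where

$$
Q_K(\delta,M)=\nu_K\log\frac{T_K(M)}{\nu_K}-\sum_{i>K}\log\lambda_i(M)-\delta K. \tag{4}
$$

Maximizing $l_p$ over $K$ is therefore the same as minimizing $Q_K$.

### 2.3 Motivation for the Proof

At $\delta=0$, formula (4) compares the arithmetic and geometric means of the last $n-K$ eigenvalues:

$$
Q_K(0,M)=(n-K)\log\frac{T_K(M)/(n-K)}{\big(\prod_{i>K}\lambda_i(M)\big)^{1/(n-K)}}\ \ge 0. \tag{5}
$$

Equality holds exactly when these eigenvalues coincide. Also, since $\partial_\delta\nu_K=-K$,

$$
\partial_\delta Q_K(\delta,M)=-K\Big(\log\frac{T_K(M)}{\nu_K}-1\Big)-K=-K\log\frac{T_K(M)}{\nu_K}. \tag{6}
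$$

At $M=\Sigma$, the value (5) rules out $K<K^*$ and leaves all $K\ge K^*$ tied. The slope (6) breaks the tie in favour of $K^*$.

### 2.4 Recovery of the Effective Dimension

**Theorem 1.** *Assume (1) with $\sigma^2<1$, as holds on the standardized scale, and suppose that $S\to\Sigma$ almost surely. There are a constant $\delta_*\in(0,1/n)$, depending only on $\Sigma$, and random variables $a_m\ge0$ with $a_m\to0$ almost surely, such that the following holds. Almost surely, for all sufficiently large $m$,*

$$
l_p(K^*;\delta/n)>l_p(K;\delta/n)\qquad\text{for all }K\ne K^*\text{ and all }\delta\in(a_m,\delta_*].
$$

*In particular, for $\tilde\delta_o=\delta_*/n\in(0,1-1/n)$, the unique maximizer of $l_p(\,\cdot\,;\tilde\delta_o)$ is almost surely $K^*$ for all sufficiently large $m$.*

*Proof.* See Section A.1.

**Remark 1.** The boundary cases $K^*=1$ and $K^*=n-1$ need no separate treatment. Normality and independence enter only through the convergence $S\to\Sigma$.

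**Remark 2.** Parts of [2] narrow the search to dimensions with $\tilde\sigma^2(K)<1$. The proof shows that $K^*$ meets this condition, so the theorem also holds for the narrower search.

**Remark 3.** The proof shows that $\tilde\delta_o$ selects $K^*$ whenever $S$ lies in a fixed neighbourhood of $\Sigma$. Each entry of $\mathbf x^T\mathbf x/m$ is an average of independent copies of a product of two Gaussian variables, whose moment generating function is finite near zero. By Chernoff's bound, the probability of failure is at most $Ce^{-\gamma m}$, with $C,\gamma>0$ depending only on $\Sigma$.

### 2.5 The Voting Strategy

In [2], each point of a geometric grid of tuning parameters votes for its maximizer. The rationale is that the interval on which $K^*$ wins has a diverging ratio of endpoints. Theorem 1 gives this directly, since $a_m/\delta_*\to0$. A rate follows with little more work.

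**Corollary 2.** *In the setting of Section 2.1, one can take $a_m=O_P(1/m)$. Fix $J\ge5$, and let $\delta_1,\dots,\delta_J$ be a geometric grid, possibly data-dependent, with $\log(m\delta_1)=O_P(1)$ and $\log\delta_J=O_P(1)$. With probability tending to one, $K^*$ receives at least $J-2$ votes, and hence a strict majority.*

*Proof.* See Section A.2.

## 3 Scope of the Result

Neither result in this section is needed for Theorem 1. They settle the two other ways in which Proposition 2 of [2] could be read.

### 3.1 A Fixed Number of Features

**Proposition 3.** *In the setting of Section 2.1, suppose $2\le K^*\le n-2$. For every $m\ge n$, there is positive probability that no $\tilde\delta\in(0,1-1/n)$ makes $K^*$ a maximizer of $l_p(\,\cdot\,;\tilde\delta)$. This holds both for the search over all admissible $K$ and for the narrower search of Remark 2.*

*Proof.* See Section A.3.

**Remark 4.** For the search over all admissible $K$, the range of $K^*$ in Proposition 3 is exact. If $n/2-1<\delta<n-1$, only $K=1$ is admissible. If $\lambda_{n-1}(S)>\lambda_n(S)>0$, which holds almost surely for $m\ge n$, then (5) and continuity show that $K=n-1$ is selected for all small $\delta$.

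### 3.2 Unstandardized Data

Theorem 1 uses standardization only through $\sigma^2<1$. The existence of $\tilde\delta_o$ survives without it.

**Proposition 4.** *Assume (1) with $\sigma^2\ge1$, and let $S=S_0$. There is a non-random $\tilde\delta_o\in(0,1-1/n)$ such that, almost surely, $K^*$ is the unique maximizer of $l_p(\,\cdot\,;\tilde\delta_o)$ among admissible $K$ for all sufficiently large $m$.*

*Proof.* See Section A.4.

## 4 Discussion

The main result of [2] rests on two facts about the population criterion at zero penalty. Dimensions below $K^*$ fit strictly worse, and dimensions above $K^*$ fit equally well but are penalized at a strictly higher rate. Both inequalities are strict, so they persist nearby. This removes the need for convexity, for a passage from local to global maxima, and for approximate roots.

The argument keeps $n$ fixed, as does that of [2]. It does not identify the largest interval of successful tuning parameters. Corollary 2 concerns grids that satisfy its stated conditions, and we have not analysed the particular Taylor approximations used as grid endpoints in [2].

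## Appendix

### A.1 Proof of Theorem 1

Put $D_K=Q_K-Q_{K^*}$ and $c=\frac12\log(1/\sigma^2)>0$. For $0\le\delta<1/n$ every $K$ is admissible, and $Q_K$ and $\partial_\delta Q_K$ are jointly continuous in $(\delta,M)$. By (2), (5) and (6), we have $Q_{K^*}(0,\Sigma)=0$ and

$$
D_K(0,\Sigma)>0\quad(K<K^*),\qquad\quad \partial_\delta D_K(0,\Sigma)=2c\,(K-K^*)>c\quad(K>K^*).
$$

By continuity, there are $\delta_*\in(0,1/n)$ and a neighbourhood $U$ of $\Sigma$ among positive definite matrices such that, throughout $[0,\delta_*]\times U$,

$$
D_K>0\quad(K<K^*),\qquad\quad \partial_\delta D_K>c\quad(K>K^*). \tag{7}
$$

For Remark 2 we may also require $T_{K^*}/\nu_{K^*}<1$ there, since this ratio equals $\sigma^2$ at $(0,\Sigma)$.

Set $a_m=Q_{K^*}(0,S)/c$, with $a_m=0$ if $S$ is singular. Suppose that $S\in U$ and $a_m<\delta\le\delta_*$. For $K<K^*$, (7) gives $D_K(\delta,S)>0$. For $K>K^*$, (7) and $Q_K(0,S)\ge0$ give

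$$
D_K(\delta,S)\ \ge\ D_K(0,S)+c\delta\ \ge\ c(\delta-a_m)\ >\ 0.
$$

Thus $K^*$ is the unique maximizer. Finally, on the almost sure event $S\to\Sigma$, we have $S\in U$ for all large $m$, and $a_m\to Q_{K^*}(0,\Sigma)/c=0$. $\qquad\blacksquare$

### A.2 Proof of Corollary 2

The central limit theorem and the smoothness of the standardization give $S-\Sigma=O_P(m^{-1/2})$. For $i>K^*$, put $z_i=(n-K^*)\lambda_i(S)/T_{K^*}(S)$. By Weyl's inequality and (2), $z_i=1+O_P(m^{-1/2})$. Since $\sum_{i>K^*}(z_i-1)=0$,

$$
Q_{K^*}(0,S)=\sum_{i>K^*}(z_i-1-\log z_i)=O_P(1/m).
$$

Hence $a_m=O_P(1/m)$.

The grid satisfies $\log\delta_j=-\frac{J-j}{J-1}\log m+O_P(1)$. For $1<j<J$ it follows that $\delta_j\to0$ and $m\delta_j\to\infty$ in probability. With probability tending to one, $S\in U$ and all these $J-2$ points lie in $(a_m,\delta_*]$, so each of them votes for $K^*$. $\qquad\blacksquare$

### A.3 Proof of Proposition 3

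We adapt the familiar fact that a linear penalty never selects a model whose loss lies above the chord joining its neighbours; see [4] for such selection paths.

Write $k=K^*$. For $K\ge k-1$, $Q_K$ depends on the matrix only through $v=(\lambda_k,\dots,\lambda_n)$. Denote it by $Q_K(\delta,v)$, using formula (4) for every $v$ with positive entries. By (4),

$$
Q_K(\delta,\varepsilon v)=Q_K(\delta,v)+\delta K\log(1/\varepsilon)\qquad(\varepsilon>0). \tag{8}
$$

*Choice of eigenvalues.* Take $v_0=(1,1,b,\dots,b)$, with $p=n-k-1\ge1$ copies of $b\in(0,1)$. By (5), $Q_{k+1}(0,v_0)=0$, while $Q_{k-1}(0,v_0)$ and $Q_k(0,v_0)$ both equal $p\log(1/b)+O(1)$ as $b\downarrow0$. Fix $b$ so small that

$$
2Q_k>Q_{k-1}+Q_{k+1} \tag{9}
$$

holds at $(0,v_0)$. By continuity, (9) holds on $[0,\eta]\times V$ for some $\eta\in(0,1/(2n))$ and some open neighbourhood $V$ of $v_0$ with compact closure in the positive orthant.

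Since $\nu\log\nu$ is bounded on $(0,n]$, there is a finite $C$ such that $Q_k-Q_{k-1}\ge-C$ on $[0,n/k-1)\times V$. Fix $\varepsilon\in(0,1)$ so small that $\eta\log(1/\varepsilon)>C$ and the entries of every vector in $\varepsilon V$ sum to less than $1/2$.

*The dimension $k$ is never selected.* Suppose that $(\lambda_k(S),\dots,\lambda_n(S))\in\varepsilon V$.

- If $\delta\le\eta$, the terms added in (8) cancel in (9). So $Q_k>\min(Q_{k-1},Q_{k+1})$.
- If $\eta<\delta<n/k-1$, then (8) gives $Q_k-Q_{k-1}\ge-C+\eta\log(1/\varepsilon)>0$.
- If $\delta\ge n/k-1$, then $k$ is not admissible.

In the first case $\nu_{k\pm1}\ge1-\delta(n-1)>1/2$, and in the second $\nu_{k-1}=\nu_k+1+\delta>1$. Since $T_{k\pm1}(S)<1/2$, the dimension $K$ that beats $k$ is admissible and has $\tilde\sigma^2(K)<1$.

*The event has positive probability.* Complete $\varepsilon v_0$ with $k-1$ equal leading eigenvalues so that the total is $n$. These exceed $1$, so the list is in decreasing order. Any $n$ positive numbers with sum $n$ are the eigenvalues of a real symmetric matrix with unit diagonal; this is a special case of Horn's theorem [5]. Let $M$ be such a matrix for our list.

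Since $m\ge n$, some $\mathbf x_0$ satisfies $\mathbf x_0^T\mathbf x_0/(m-1)=M$. At $\mathbf x_0$, all three versions of $S$ equal $M$ and are continuous in $\mathbf x$. The event $(\lambda_k(S),\dots,\lambda_n(S))\in\varepsilon V$ therefore contains a neighbourhood of $\mathbf x_0$. It has positive probability because the density of $\mathbf x$ is everywhere positive. $\qquad\blacksquare$

### A.4 Proof of Proposition 4

Write $k=K^*$, $\rho=n/k>1$ and $\lambda_i=\lambda_i(\Sigma)$. Fix $K<k$ and put $r=k-K$. As $\delta\uparrow\rho-1$, we have $\nu_k\to0$ and $\nu_K\to\rho r$. So by (4),

$$
Q_K(\delta,\Sigma)-Q_k(\delta,\Sigma)\ \longrightarrow\ \Big\{\rho r\log\frac{T_K(\Sigma)}{\rho r}-\sum_{K<i\le k}\log\lambda_i\Big\}+(\rho-1)r. \tag{10}
$$

Because $\sigma^2\ge1$ and $n-k=(\rho-1)k\ge(\rho-1)r$,

$$
T_K(\Sigma)\ge\sum_{K<i\le k}\lambda_i+(\rho-1)r.
$$

Apply concavity of the logarithm, with weight $1/(\rho r)$ on each of $\lambda_{K+1},\dots,\lambda_k$ and weight $(\rho-1)/\rho$ on the number $1$. This shows that the expression in braces in (10) is non-negative, so the limit is positive.

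Choose $\delta_o\in\big(n/(k+1)-1,\ n/k-1\big)$ so close to the right endpoint that $Q_K(\delta_o,\Sigma)>Q_k(\delta_o,\Sigma)$ for all $K<k$. At $\delta_o$, the dimension $k$ is admissible and no larger one is. Since $S\to\Sigma$ almost surely, the same strict inequalities hold at $S$ for all large $m$. Finally, $\tilde\delta_o=\delta_o/n$ lies in $(0,1-1/n)$. $\qquad\blacksquare$

## References

[1] Z. Bai, K. P. Choi and Y. Fujikoshi. Consistency of AIC and BIC in estimating the number of significant components in high-dimensional principal component analysis. *Annals of Statistics* 46 (2018), 1050–1076.

[2] W. Q. Deng and R. V. Craiu. Data distillery: effective dimension estimation via penalized probabilistic PCA. arXiv:1803.07548, 2018. A revised version is titled *Exploring dimension learning via a penalized probabilistic principal component analysis*.

[3] M. Drton, A. McCormack and D. Windisch. Asymptotics for model selection in probabilistic principal component analysis. arXiv:2608.23513, 2026.

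[4] T. Hocking and J. Vargovich. Linear time dynamic programming for the exact path of optimal models selected from a finite set. arXiv:2003.02808, 2020.

[5] A. Horn. Doubly stochastic matrices and the diagonal of a rotation matrix. *American Journal of Mathematics* 76 (1954), 620–630.

[6] J. Hu and J. Zhu. Detection of the number of principal components by maximizing the infimum of the log-likelihood function and generalized AIC-type method. arXiv:1708.07595, version of January 2018.

[7] H. D. Nguyen. PanIC: consistent information criteria for general model selection problems. arXiv:2303.03649, 2023.

[8] M. E. Tipping and C. M. Bishop. Probabilistic principal component analysis. *Journal of the Royal Statistical Society, Series B* 61 (1999), 611–622.

[9] M. Wax and T. Kailath. Detection of signals by information theoretic criteria. *IEEE Transactions on Acoustics, Speech, and Signal Processing* 33 (1985), 387–392.

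[10] L. C. Zhao, P. R. Krishnaiah and Z. D. Bai. On detection of the number of signals in presence of white noise. *Journal of Multivariate Analysis* 20 (1986), 1–25.
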